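# Optimal Weights for Online Repeated Median Filters

Claude

*Autonomous unpublished manuscript*

We determine the best weights for an online weighted repeated median filter that must remove every outlier patch of length $\ell$ from a noise-free linear trend and follow a new trend after $\ell+2$ observations, the shortest delay possible. The criterion is the maximal asymptotic mean squared error, as $\ell\to\infty$, under a curvature bound. The weights are of order $1/\ell$ on a window of order $\ell$ and have a limiting shape. The noise is stationary and geometrically mixing, with median zero and a positive Lipschitz density. We show that every such filter has an equivalent kernel, and that the optimal kernel is piecewise quadratic. Monotonic weights never attain it. The gain over the unweighted filter tends to a factor of 10 as the curvature bound tends to zero. For an explicit range of curvature bounds and independent Laplace noise, the optimal filters are asymptotically minimax among all estimators with respect to one-sided error probabilities. Weighted $L_1$-filters need a delay of more than $2\ell$, whatever their weights.

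KEY WORDS: Signal extraction; Robust regression; Exact fit; Equivalent kernel; Minimax risk.

## 1 Introduction

A filter for online monitoring has three tasks. It should ignore short sequences of outliers, follow a lasting change of level or slope quickly, and suppress noise in between. The first two tasks fix the window width of an unweighted filter, and with it the performance in the third.

The repeated median (RM) of Siegel (1982) was applied to signal extraction by Davies, Fried and Gather (2004), and to the online case by Gather, Schettlinger and Fried (2006). Fried, Einbeck and Gather (2007, hereafter FEG) introduced the weighted repeated median (WRM) to permit longer windows. They derived breakdown and exact fit points, compared two monotonic weighting schemes by simulation, and left the optimal choice of the weights open.

The obstacle is that the error of a WRM has not been known as a function of its weights. The closest results are those of Hössjer, Rousseeuw and Croux (1994) and Hössjer, Rousseeuw and Ruts (1995), who proved asymptotic normality of the unweighted slope and intercept for independent, identically distributed data from a linear model.

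In this paper we solve the problem for online filters, asymptotically in the patch length $\ell$. We consider bounded, kernel-type weights and geometrically mixing noise, as specified in Section 2.3. There are three main results.

1. A WRM behaves to first order like a linear filter applied to the signal and to the signs of the noise. After a rescaling of the slope weights, its kernel is linear in the two weight functions (Theorem 1).
2. Among WRM filters that remove patches of length $\ell$ and follow changes after $\ell+2$ observations, we find the minimal risk for every curvature bound, and we construct weights that attain it (Theorem 2).
3. Over a range of curvature bounds whose endpoints differ by a factor of about 66, these robustness requirements cost nothing. At Laplace noise, no estimator has smaller maximal one-sided error probabilities (Theorem 3).

The paper is organized as follows. Section 2 formulates the problem. Section 3 derives exact fit properties and the equivalent kernel. Section 4 determines the optimal weights. Section 5 compares the resulting filter with other estimators, and Section 6 concludes.

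## 2 Robust online filtering

### 2.1 Weighted repeated medians

Let $y_i$ be the observation made $i$ steps before the current time, and let $t_i=i/\ell$ be its age in units of $\ell$. Given non-negative level weights $w_i$ and slope weights $\tilde w_i$, each summing to one, the WRM fits the line $\hat\mu+\hat\beta t$, where

$$
\hat\beta=\operatorname{med}_j\,\tilde w_j\diamond\Big(\operatorname{med}_{i\ne j}\,\tilde w_i\diamond\frac{y_i-y_j}{t_i-t_j}\Big),\qquad
\hat\mu=\operatorname{med}_i\,w_i\diamond(y_i-\hat\beta t_i).
$$

Here $\operatorname{med}_i\,p_i\diamond z_i$ is the midpoint of the set of minimizers of $\sum p_i|z_i-z|$. The output of the filter is $\hat\mu$. The fit is equivariant under the addition of a line. We use repeatedly that

$$
\sum p_i\operatorname{sign}(z_i-b)>0\quad\Longrightarrow\quad \operatorname{med}_i\,p_i\diamond z_i\ge b, \tag{1}
$$

and likewise with both inequalities reversed. We write $w(I)=\sum_{i\in I}w_i$.

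### 2.2 Separation of patches from changes

A fit *resists* a set $I$ of lags if, whenever all observations outside $I$ lie on a line, it returns that line. A filter *separates at* $\ell\ge2$ if it resists

- every set of at most $\ell$ consecutive lags, and
- the set $\{i:i\ge\ell+2\}$.

Thus patches of length $\ell$ are removed completely, and a new line is reproduced once $\ell+2$ observations lie on it. The standard RM with window width $2\ell+2$ has this property.

No filter can replace $\ell+2$ by $\ell+1$. If the lags $i\le\ell$ lie on one line and the lags $i\ge\ell$ on another, the two demands would conflict.

### 2.3 Model and error criterion

Throughout, $C$ denotes constants not depending on $\ell$, and limits refer to $\ell\to\infty$. In the absence of outliers and changes we observe

$$
Y_i=\mu+\beta t_i+\ell^{-1/2}r_i+\varepsilon_i,\qquad |r_i|\le\lambda\tau t_i^2. \tag{2}
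$$

The noise and its scale $\tau$ satisfy the following condition.

**(N)** The sequence $(\varepsilon_i)$ is strictly stationary and absolutely regular, with mixing coefficients $\chi(k)$ that decrease geometrically. Its marginal distribution function $F$ has $F(0)=1/2$ and a positive Lipschitz density $f$. Moreover,

$$
\tau^2=\frac1{4f(0)^2}\sum_{k\in\mathbb Z}\operatorname{Cov}(\operatorname{sign}\varepsilon_0,\operatorname{sign}\varepsilon_k)>0 .
$$

Neither symmetry nor moments are required. The constant $\lambda>0$ measures curvature against noise. A signal whose second derivative is bounded by $M$, in the original time units, satisfies (2) with $\lambda=M\ell^{5/2}/(2\tau)$.

A sequence of WRM filters is *regular* if

- its weights vanish for $i>C\ell$ and are at most $C/\ell$, and
- the step functions $\ell w_{\lfloor\ell t\rfloor}$ and $\ell\tilde w_{\lfloor\ell t\rfloor}$ converge in $L_1$ to densities $w(t)$ and $\tilde w(t)$.

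This includes weights generated by any bounded, piecewise continuous kernel with compact support. The *risk* of the sequence is

$$
R_\lambda=\lim_{A\to\infty}\ \limsup_{\ell\to\infty}\ \sup E\min\{\ell(\hat\mu-\mu)^2/\tau^2,\ A\},
$$

with the supremum taken over all signals in (2).

### 2.4 Related approaches

Yang, Yin, Gabbouj, Astola and Neuvo (1995) optimize weighted median filters under requirements on the details to be preserved. Our formulation follows theirs in spirit, but weighted medians do not account for trends.

The signal class (2) is that of Sacks and Ylvisaker (1978), who found the minimax linear estimator. That estimator resists no outliers. Its kernel reappears in Section 5 when our constraints are inactive. Fan, Hu and Truong (1994) showed that local linear $L_1$-regression inherits the first-order behavior of local linear least squares, with the variance factor of the median.

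## 3 Analytical properties

### 3.1 Exact fit

Part a) of the first result is the majority argument used by FEG for the breakdown point.

**Proposition 1**

*a) A WRM resists $I$ if $w(I)<w(I^c)$ and $\tilde w(I)+\max_j\tilde w_j<\tilde w(I^c)$. The second inequality alone makes the slope exact.*

*b) If a regular sequence separates at $\ell$ for all large $\ell$, then $\int_0^1w=\int_0^1\tilde w=1/2$.*

**Proof of Proposition 1.** a) For $j\notin I$, the lags outside $I\cup\{j\}$ outweigh $I$, so the $j$th inner median is the slope of the line. These $j$ form a majority in the outer median. After correction by the exact slope, they also determine the level.

b) Suppose $\int_0^1\tilde w>1/2$. Put the lags $i<\ell$ on one line and the others on a line with a different slope. For large $\ell$, part a) shows that the fit has the slope of the patch, contradicting separation. If $\int_0^1\tilde w<1/2$, split the lags at $\ell+2$ instead. The fit then has the slope of the old observations, again a contradiction.

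For $w$, use the same two splits with parallel lines. Separation forces the fitted slope to be the common slope. The fitted level is then that of the part holding the majority of $w$, which is the wrong part unless $\int_0^1w=1/2$. □

FEG observed in simulations that weighted $L_1$-filters distinguish poorly between patches and shifts. No choice of weights can give them the separation property. The argument below is related to the bound of one third of McMullen and Shephard (1968) for neighborly polytopes. For an $L_1$-fit, returning a line means having it as the unique minimizer.

**Proposition 2** *A weighted $L_1$-line that resists every set of $\ell$ consecutive lags does not resist $\{i:i\ge2\ell\}$.*

**Proof of Proposition 2.** Suppose the fit resists $I$, and let $g\neq0$ be linear. For data equal to $g$ on $I$ and zero elsewhere, the zero line has smaller loss than $g$. Hence

$$
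\sum_{i\in I}w_i|g(i)|<\sum_{i\notin I}w_i|g(i)|. \tag{3}
$$

Let $I_1=\{i<\ell\}$, $I_2=\{\ell\le i<2\ell\}$ and $I_3=\{i\ge2\ell\}$, and put
$$\Psi(g)=\sum_{i\in I_1\cup I_3}w_ig(i)-\sum_{i\in I_2}w_ig(i).$$
If all three sets were resisted, (3) would give $\Psi(2\ell-\frac12-i)<0$, $\Psi(1)>0$ and $\Psi(i-\ell+\frac12)<0$, respectively. But the first and the third of these quantities add up to $\ell\,\Psi(1)$. □

### 3.2 A nested majority vote

Comparing a repeated median with a given slope amounts to a majority vote among majority votes. The following deterministic lemma evaluates such a vote. Hössjer et al. (1994) discovered that the unweighted RM is governed by observations near the medians of both coordinates. The logarithmic term below expresses this effect.

Let $U$ be the uniform distribution on $[-1,1]^2$. A rectangle is a product of two intervals of any type, possibly degenerate.

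**Lemma 1** *Let $P$ be a probability measure on $[-1,1]^2$ such that*

$$
|P(Q)-U(Q)|\le C_0\,\eta\,\big(\sqrt{U(Q)}+\eta\big)\quad\text{for all rectangles }Q. \tag{4}
$$

*Put $h=(9C_0\eta)^{1/2}$ and*

$$
M(u,v)=\int\operatorname{sign}(u'-u)\operatorname{sign}(v'-v)\,dP(u',v'),\qquad Z=M(0,0),
$$

$$
W=\frac12\int_{h<|s|\le1}\frac{M(s,0)+M(0,s)-2Z}{|s|}\,ds .
$$

*Then, as $\eta\to0$ with $C_0$ fixed,*

$$
\int\operatorname{sign}M\,dP=Z\log\frac1{|Z|}+2Z+W+O\Big(\eta^{5/4}\log\frac1\eta\Big). \tag{5}
$$

*On the left, the sign of zero may be given any value in $[-1,1]$. On the right, the first term is zero if $Z=0$.*

**Proof of Lemma 1.** Write $M(u,v)=uv+G(u,v)$, where $uv$ is the value of $M$ under $U$. Then $G$ is a signed sum of the values of $P-U$ on four rectangles, so $|G|<h^2$. Changing one argument by $s$ changes $G$ by a bounded linear combination of the values of $P-U$ on at most six rectangles with $U(Q)\le|s|$. Thus $G$ changes by $O(h^{5/2})$ when its arguments change by at most $h$.

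Divide $[-h,h]$ into $2\lceil1/h\rceil$ equal intervals. Divide $\{h<|u|\le1\}$ at the points $\pm h(1+h)^k$. For each resulting interval $I$, let $u_I$ be its endpoint nearer to zero. Form three kinds of cells:

- central cells $I\times[-h,h]$, for $I\subset[-h,h]$;
- horizontal cells $I\times[-h^2/|u_I|,\,h^2/|u_I|]$, for the other intervals;
- vertical cells, obtained from the horizontal ones by exchanging the coordinates.

There are $O(h^{-1}\log(1/h))$ cells. They are disjoint, each has area $O(h^3)$, and they cover $\{|uv|<h^2\}$. Outside the cells, $\operatorname{sign}M=\operatorname{sign}(uv)$.

On the three kinds of cells, define $M_0$ as $uv+Z$, $uv+G(u,0)$ and $uv+G(0,v)$, respectively. On a central or horizontal cell $Q$ we have $|uv-u_Iv|\le h^3$. Hence both $M$ and $M_0$ lie strictly between the functions

$$
M_\pm(v)=u_Iv+G(u_I,0)\pm Ch^{5/2}.
$$

Each of $\operatorname{sign}M_+$, $\operatorname{sign}M_-$ and $\operatorname{sign}(uv)$ is constant on a bounded number of subrectangles of $Q$. By (4), its integrals over $Q$ under $P$ and $U$ differ by $O(h^{7/2})$. Consequently,

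$$
\Big|\int_Q(\operatorname{sign}M-\operatorname{sign}uv)\,dP-\int_Q(\operatorname{sign}M_0-\operatorname{sign}uv)\,dU\Big|
\le Ch^{7/2}+2U\big(Q\cap\{M_-\le0\le M_+\}\big).
$$

The last term is at most $Ch^{5/2}|I|/|u_I|$ if $u_I\ne0$, and it is $O(h^3)$ for the two cells with $u_I=0$. The sum of $|I|/|u_I|$ over $u_I\ne0$ is $O(\log(1/h))$. Vertical cells are treated in the same way. The total error is therefore $O(h^{5/2}\log(1/h))$.

It remains to integrate $\operatorname{sign}M_0-\operatorname{sign}(uv)$ under $U$. In the central square, the set $\{|uv|<|Z|\}$ has measure $|Z|(1+\log(h^2/|Z|))$. The integrand equals $2\operatorname{sign}Z$ on half of this set and vanishes elsewhere. The square thus contributes $Z(1+\log(h^2/|Z|))$.

Integration over $v$ shows that the horizontal cells contribute $\frac12\int_{|u|>h}G(u,0)/|u|\,du$. Together with the vertical cells this gives $2Z\log(1/h)+W$. Adding $\int\operatorname{sign}(uv)\,dP=Z$ yields (5). □

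### 3.3 The equivalent kernel

For a regular sequence, let $m$ be any median of the density $\tilde w$, and define

$$
K(t)=w(t)+c\,\tilde w(t)\operatorname{sign}(m-t),\qquad c=\frac{\int t\,w(t)\,dt}{\int|t-m|\,\tilde w(t)\,dt}. \tag{6}
$$

Then $\int K=1$, and $c$ is the unique constant for which $\int tK=0$.

**Theorem 1** *Assume (2) and (N), and let the weights be regular. There are numbers $k_i$, depending only on the weights, such that $\ell k_{\lfloor\ell t\rfloor}\to K$ in $L_1$ and $L_2$, and*

$$
\sqrt\ell\,(\hat\mu-\mu)=\sum_ik_i\Big(r_i+\frac{\sqrt\ell\,\operatorname{sign}\varepsilon_i}{2f(0)}\Big)+o_P(1) \tag{7}
$$

*uniformly over the signals. The random part of the sum converges in distribution to $N(0,\tau^2\int K^2)$, and*

$$
R_\lambda=J_\lambda(K):=\int K^2+\lambda^2\Big(\int t^2|K|\Big)^2. \tag{8}
$$

The weights may have jumps and may vanish near $m$. The optimal weights require this generality.

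**Proof of Theorem 1.** By equivariance, take $\mu=\beta=0$. For uniformity it suffices to treat an arbitrary sequence of admissible arrays $(r_i)$.

We first record a variance bound. For functions $|\phi_i|\le2$, the covariance of $\phi_i(\varepsilon_i)$ and $\phi_j(\varepsilon_j)$ is at most $C\min\{E|\phi_i|,\chi(|i-j|)\}$ in absolute value, where $\chi(0)=1$. Bound the minimum by the geometric mean and apply the Cauchy–Schwarz inequality. For coefficients with $|p_i|\le C/\ell$ and $\sum|p_i|\le C$, this gives

$$
\operatorname{Var}\sum p_i\phi_i(\varepsilon_i)\le\frac C\ell\Big(\sum|p_i|\,E|\phi_i|\Big)^{1/2}. \tag{9}
$$

*Step 1: Change of coordinates.* Fix $b\in\mathbb R$, and put

$$
\delta_i=\frac{r_i-bt_i}{\sqrt\ell},\qquad v_i=2F(\varepsilon_i+\delta_i)-1,\qquad u_i=\sum_j\tilde w_j\operatorname{sign}(t_i-t_j).
$$

Let $P$ give mass $\tilde w_i$ to $(u_i,v_i)$. The $u_i$ increase strictly along the lags of positive weight. Hence, for $\tilde w_j>0$,

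$$
M(u_j,v_j)=\sum_{i\ne j}\tilde w_i\operatorname{sign}\Big(\frac{Y_i-Y_j}{t_i-t_j}-\frac b{\sqrt\ell}\Big).
$$

Let $T_-(b)$ and $T_+(b)$ denote the left side of (5) with the sign of zero set to $-1$ and $+1$. By (1),

$$
T_-(b)>0\ \Rightarrow\ \sqrt\ell\,\hat\beta\ge b,\qquad T_+(b)<0\ \Rightarrow\ \sqrt\ell\,\hat\beta\le b. \tag{10}
$$

*Step 2: Verification of (4).* Let $Q=I\times I'$. The $u_i$ are the midpoints of consecutive intervals of lengths $2\tilde w_i$ that fill $[-1,1]$. Therefore $\sum_{u_i\in I}\tilde w_i=|I|/2+O(1/\ell)$.

Let $y_1\le y_2$, possibly infinite, be mapped by $2F-1$ to the endpoints of $I'$. Then

$$
\Pr(v_i\in I')=|I'|/2-\delta_i\{f(y_2)-f(y_1)\}+O(1/\ell).
$$

Since $f$ is Lipschitz,
$$|f(y_2)-f(y_1)|^2\le|f(y_2)^2-f(y_1)^2|\le C\int_{y_1}^{y_2}f\le C|I'|.$$
It follows that

$$
|EP(Q)-U(Q)|\le C\big(\sqrt{U(Q)/\ell}+1/\ell\big),\qquad EP(Q)\le C\big(U(Q)+1/\ell\big). \tag{11}
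$$

Split the lags into residue classes modulo $q=\lceil C\log\ell\rceil$, with $C$ so large that $\ell\chi(q)\to0$. The joint law of $k$ noise variables spaced $q$ apart is within $k\chi(q)$ in total variation of the product of their marginals (Yu 1994). We may therefore apply Bernstein's inequality within each class, at a total cost of $o(1)$ in probability.

Let $P_j$ be the part of $P$ coming from class $j$. Under independence,

$$
|P_j(Q)-EP_j(Q)|\le C\Big(\sqrt{EP_j(Q)\,\frac{\log\ell}\ell}+\frac{\log\ell}\ell\Big)
$$

except with probability $O(\ell^{-6})$. Take a union bound over the classes and over the $O(\ell^4)$ rectangles with corners in $\ell^{-1}\mathbb Z^2$. Then sum over $j$, using the Cauchy–Schwarz inequality and (11). Every rectangle lies between two grid rectangles whose areas differ by $O(1/\ell)$. Thus (4) holds with probability tending to one, for $\eta=\ell^{-1/2}\log\ell$ and a suitable $C_0$.

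By (9) and (11) we also have
$$E|P(Q)-U(Q)|\le C\ell^{-1/2}\big(U(Q)+1/\ell\big)^{1/4}.$$
Hence $E|Z|\le C\ell^{-1/2}$ and $E|W|\le C\ell^{-1/2}\int_0^1s^{-3/4}ds$. Lemma 1 now gives

$$
T_\pm(b)=Z(b)\log\frac1{|Z(b)|}+O_P(\ell^{-1/2}),\qquad Z(b)=\sum\tilde w_i\operatorname{sign}(u_i)\operatorname{sign}(\varepsilon_i+\delta_i). \tag{12}
$$

*Step 3: The slope.* Put $X_i=r_i+\sqrt\ell\operatorname{sign}(\varepsilon_i)/(2f(0))$. The variable $\operatorname{sign}(\varepsilon_i+\delta_i)-\operatorname{sign}\varepsilon_i$ has mean $2f(0)\delta_i+O(1/\ell)$ and absolute mean $O(\ell^{-1/2})$. So (9) yields

$$
\frac{\sqrt\ell\,Z(b)}{2f(0)}=D_\ell\,(b_\ell-b)+o_P(1), \tag{13}
$$

where
$$D_\ell=\sum\tilde w_i\operatorname{sign}(u_i)\,t_i,\qquad b_\ell=D_\ell^{-1}\sum\tilde w_i\operatorname{sign}(u_i)X_i.$$

The function $u_{\lfloor\ell t\rfloor}$ tends uniformly to $2\int_0^t\tilde w-1$, whose zero set has no $\tilde w$-mass. The step functions of $\ell\tilde w_i\operatorname{sign}(u_i)$ therefore tend in $L_1$ to $\tilde w(t)\operatorname{sign}(t-m)$. In particular $D_\ell\to\int|t-m|\tilde w>0$, and $b_\ell=O_P(1)$ by (9).

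Fix $\kappa>0$. The logarithm in (12) tends to infinity in probability. Hence (10), (12) and (13) show that each of the events
$$\{\sqrt\ell\hat\beta<b\le b_\ell-\kappa\}\qquad\text{and}\qquad\{\sqrt\ell\hat\beta>b\ge b_\ell+\kappa\}$$
has probability tending to zero. Apply this to the finitely many $b\in\kappa\mathbb Z$ in a large bounded interval. Since $b_\ell$ is tight and $\kappa$ is arbitrary, $\sqrt\ell\hat\beta=b_\ell+o_P(1)$.

*Step 4: The level.* Let $L(a,b)=\sum w_i\operatorname{sign}\{Y_i-(a+bt_i)/\sqrt\ell\}$. As in (13), for fixed $a$ and $b$,

$$
\frac{\sqrt\ell\,L(a,b)}{2f(0)}=\sum w_iX_i-a-b\sum w_it_i+o_P(1).
$$

The function $L$ is monotonic in $a$, and $L(a,b)$ lies between the two values $L(a\pm C|b-b'|,b')$. The expansion is therefore uniform on bounded sets. Inserting $b=\sqrt\ell\hat\beta$ and using (1) proves (7), with

$$
k_i=w_i-D_\ell^{-1}\Big(\sum_jw_jt_j\Big)\tilde w_i\operatorname{sign}(u_i).
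$$

The associated step functions are uniformly bounded and converge to $K$ in $L_1$, hence also in $L_2$.

*Step 5: The risk.* Partial sums of a bounded, centered, stationary and geometrically mixing sequence satisfy the functional central limit theorem (Herrndorf 1984). This gives the normal limit for coefficients taken from a fixed step function. Since the covariances are summable, the variance of the random part is at most $C$ times the squared $L_2$-norm of the coefficient function. Approximating $K$ in $L_2$ by step functions proves the general case.

Finally, $\sup|\sum k_ir_i|\to\lambda\tau\int t^2|K|$. The truncated second moment of a normal variable increases with the absolute value of its mean, so (8) follows. □

The WRM family contains a first-order copy of every local linear smoother with a bounded, compactly supported kernel. Let the density $w$ have mean $\bar t$ and variance $\sigma^2$, and choose $\tilde w\propto w\,|t-\bar t|$. Then $\bar t$ is a median of $\tilde w$, and (6) becomes the local linear kernel $w(t)\{1+\bar t(\bar t-t)/\sigma^2\}$.

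The proof does not use $t_i\ge0$, so it also covers retrospective filters. For symmetric $w$ we get $c=0$, and the slope weights have no first-order effect on the level.

## 4 Optimal weights

Write $K^+$ and $K^-$ for the positive and negative parts of $K$. Let $\mathcal C$ be the convex set of functions on $[0,\infty)$ with $J_\lambda(K)<\infty$ and

$$
\int K=1,\qquad\int tK=0,\qquad K\ge0\text{ on }[0,1],\qquad\int_1^\infty K^+\le\frac12 .
$$

The next result shows that the last two conditions capture the entire cost of separation for WRM filters.

**Theorem 2** *Let $\lambda>0$, and assume (2) and (N).*

*a) $J_\lambda$ has a unique minimizer over $\mathcal C$. It is*

$$
K_\lambda(t)=\begin{cases}(a_0-a_1t-a_2t^2)^+,&t\le1,\\[2pt]
(a_0-\nu-a_1t-a_2t^2)^+-(a_1t-a_0-a_2t^2)^+,&t>1,\end{cases} \tag{14}
$$

*with $a_0,a_1,a_2>0$ and $\nu\ge0$. Among functions of this form it is characterized by*

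$$
K_\lambda\in\mathcal C,\qquad a_2=\lambda^2\int t^2|K_\lambda|,\qquad\nu\Big(\frac12-\int_1^\infty K_\lambda^+\Big)=0. \tag{15}
$$

*The minimum is $R^*_\lambda=a_0-\nu/2$, and $R_\lambda^*\to1/4$ as $\lambda\to0$.*

*b) Every regular sequence of WRM filters that separates at $\ell$ for all large $\ell$ has $R_\lambda\ge R_\lambda^*$.*

*c) There is a regular sequence that separates at every $\ell\ge2$ and has $R_\lambda=R^*_\lambda$.*

*d) If $w$ and $\tilde w$ are both non-increasing in the age $t$, the inequality in b) is strict.*

**Proof of Theorem 2.** a) The set $\mathcal C$ contains the kernel $K_0$ of the standard RM, which equals $3/2$ on $[0,1]$ and $-1/2$ on $(1,2]$.

A minimizing sequence has a weak limit point in $L_2$. Along the sequence, $\int_T^\infty(1+t)|K|\le C/T$ for $T\ge1$, so the two equations pass to the limit. The sign condition is weakly closed, and $\int_1^\infty K^+$ and $J_\lambda$ are weakly lower semicontinuous. Hence a minimizer $K_\lambda$ exists. It is unique by strict convexity.

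Put $a_2=\lambda^2\int t^2|K_\lambda|>0$. On the segment from $K_\lambda$ to any $K\in\mathcal C$, bound both integrals in $J_\lambda$ by convexity and differentiate at the starting point. This shows that $K_\lambda$ also minimizes $\int K^2+2a_2\int t^2|K|$ over $\mathcal C$.

The kernel $K_0$ satisfies the last constraint strictly, and small perturbations of it on $[0,1]$ move $(\int K,\int tK)$ in every direction. Lagrange multipliers therefore exist. That is, there are real $a_0,a_1$ and $\nu\ge0$, satisfying the last equation in (15), such that $K_\lambda$ minimizes

$$
\int\big\{K^2+2a_2t^2|K|-2(a_0-a_1t)K+2\nu\,1_{\{t>1\}}K^+\big\}\,dt
$$

subject only to $K\ge0$ on $[0,1]$. Pointwise minimization gives (14).

Conversely, a function satisfying (14) and (15) minimizes this Lagrangian, and hence minimizes $\int K^2+2a_2\int t^2|K|$ over $\mathcal C$. It then minimizes $J_\lambda$, because a square lies above its tangent.

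Multiplying (14) by $K_\lambda$ and integrating gives $a_0=J_\lambda(K_\lambda)+\nu/2>0$. The moment conditions force $K_\lambda$ to be negative somewhere, so $a_1>0$.

Every $K\in\mathcal C$ has $\int_0^1K\ge1/2$, and thus $\int K^2\ge1/4$. For the reverse bound, spread the masses $1/2+\delta$, $1/2$ and $-\delta$ uniformly over $[0,1]$, $(1,T]$ and $(T,T^2]$, with $\delta$ chosen so that $\int tK=0$. As $T\to\infty$, we have $\delta\to0$ and $\int K^2\to1/4$. Letting first $\lambda\to0$ and then $T\to\infty$ proves $R^*_\lambda\to1/4$.

b) By Proposition 1b) we may take $m=1$ in (6). Then $K\ge0$ on $[0,1]$. On $(1,\infty)$ we have $K^+\le w$, and $w$ has mass $1/2$ there. So $K\in\mathcal C$, and Theorem 1 applies.

c) Write $K=K_\lambda$. We must split $K$ into two weight functions such that no patch, wherever it lies, obtains a majority of either. Put

$$
A_+=\int_1^\infty K^+\le\frac12,\qquad A_-=\int K^->0,\qquad S=\frac12+A_--A_+\ge A_- .
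$$

Then $\int_0^1K=1/2+S$. Note that $K^+$ is non-increasing on $[0,\infty)$.

*The depth of the negative part.* We show that $H=\sup K^-$ is less than $a_0/2$. Let $t_*$ maximize $g(t)=a_1t-a_0-a_2t^2$ on $[1,\infty)$, and put $D=a_1t_*$ and $D'=a_2t_*^2$. Then $D-D'=a_0+H$, while $g'(t_*)\le0$ gives $D\le2D'$. Hence $D\ge2(a_0+H)$. For $x\ge0$,

$$
g(t_*(1+x))=H-(2D'-D)x-D'x^2\ge H-D(x+x^2).
$$

Substituting $y=x+x^2$ and using $1+x\ge(1+2x)/2$, we obtain

$$
\frac{t_*^2H^2}{4D}\le\int tK^-=\int tK^+\le\int t\,(a_0-a_1t)^+dt=\frac{t_*^2a_0^3}{6D^2}.
$$

Thus $H^2(a_0+H)\le a_0^3/3$, which implies $H<a_0/2$.

*A comparison of masses.* Next we prove

$$
\int_1^{1+x}|K|\le\int_0^xK\qquad\text{for }0\le x\le1. \tag{16}
$$

If $K(x)=0$, the right side equals $1+A_--A_+\ge A_-+A_+$, which suffices. If $K(x)>0$, then $K$ is concave and decreasing on $[0,x]$. By concavity, its average over $[0,x]$ is at least $a_0/2>H$. By monotonicity, this average is also at least $\sup_{t>1}K^+(t)$. It therefore dominates $|K|$ on $(1,\infty)$, and (16) follows.

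*The weight functions.* On $[0,1]$ let $\rho(t)=K(t)-K^+(1+t)\ge0$. Since $\int_0^1\rho\ge1/2+S-A_+\ge S$, there is $x_0\in[0,1]$ with $\int_0^{x_0}\rho=S$. With $e=(1/2-A_+)\,1_{(2,3]}$, define

$$
\begin{aligned}
s&=\rho\,1_{[0,x_0]},&\quad w&=K-s&&\text{on }[0,1],\\
s&=K^-+e,&\quad w&=K^++e&&\text{on }(1,\infty),
\end{aligned}
$$

and put $\tilde w=s/(2S)$. Both $w$ and $\tilde w$ are bounded densities with compact support and mass $1/2$ on $[0,1]$. Moreover, $K=w+2S\tilde w\operatorname{sign}(1-t)$ and $\int tK=0$. So $K$ is their equivalent kernel.

Neither density gives mass more than $1/2$ to an interval $[x,x+1]$. This is clear for $x\ge1$. For $x<1$ and the level weights, it follows from $w(t)\ge K^+(1+t)=w(1+t)$ on $(0,1)$. For the slope weights, (16) gives

$$
\int_1^{1+x}s=\int_1^{1+x}K^-\le\min\Big\{\int_0^x\rho,\ S\Big\}=\int_0^xs .
$$

*The discrete weights.* Give lag $i$ the masses of $w$ and $\tilde w$ on $[i/\ell,(i+1)/\ell)$. Choose $B>\sup\tilde w$, and add $B/\ell$ to both weights at each of the six lags

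$$
0,\quad 1,\quad \ell,\quad \ell+1,\quad 2\ell,\quad 2\ell+1 .
$$

Let $I$ be any of the sets in Section 2.2. It had weight at most $1/2$ before the addition, and it contains at most two of the six lags. For both sets of weights, $I^c$ therefore outweighs $I$ by at least $2B/\ell$. This exceeds every single slope weight. After normalization, Proposition 1a) shows that the filter separates at $\ell$. The sequence is regular with limits $w$ and $\tilde w$, so its risk is $R_\lambda^*$.

d) Equality in b) forces the kernel (6) to be $K_\lambda$. Put $s=c\tilde w$. Since $s\ge K_\lambda^-$ and $s$ is non-increasing, $s$ is positive up to the right end of the interval where $K_\lambda<0$.

If $\nu>0$, then $A_+=1/2$, which forces $w=K_\lambda^+$ and $s=K_\lambda^-$ on $(1,\infty)$. So $s$ vanishes on the part of $(1,\infty)$ where $K_\lambda>0$. This part precedes the negative interval, a contradiction.

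If $\nu=0$, then $K_\lambda(1-)\ge s(1-)>0$, so (14) is continuous at $1$. But monotonicity of $w$ gives $K_\lambda(1-)-K_\lambda(1+)\ge s(1-)>0$, again a contradiction. □

The optimal kernel is unique, but its splitting into weights need not be. The kernel depends on the noise distribution and its autocorrelation only through the single number $\lambda$.

## 5 Comparison with other estimators

### 5.1 When separation costs nothing

If the last two conditions defining $\mathcal C$ are dropped, we obtain the problem of Sacks and Ylvisaker (1978). Let

$$
k(x)=(1-bx-x^2)^+-(bx-1-x^2)^+,\qquad x\ge0,
$$

where $b\approx2.0752$ is the unique solution of $\int xk(x)\,dx=0$. Put $m_0=\int k\approx0.1844$ and $m_2=\int x^2|k|\approx0.03688$. By the Lagrangian argument above, the solution is

$$
K(t)=y\,k(yt)/m_0,\qquad y=(m_2\lambda^2)^{1/5}. \tag{17}
$$

It belongs to $\mathcal C$ exactly when $y_1\le y\le y_2$. Here $y_1\approx0.1425$ solves $\int_{y_1}^\infty k^+=m_0/2$, and $y_2=(b-\sqrt{b^2-4})/2\approx0.7608$ is the point where $k$ turns negative. With $\lambda_j=(y_j^5/m_2)^{1/2}$, we conclude that $K_\lambda$ is given by (17) and

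$$
R_\lambda^*=\frac{m_2^{1/5}}{m_0}\,\lambda^{2/5}\approx2.803\,\lambda^{2/5}\qquad\text{for}\quad0.040\approx\lambda_1\le\lambda\le\lambda_2\approx2.63 .
$$

In this range the optimality extends beyond the WRM family. We use the criterion of Huber (1968). For an estimator $T$ of $\mu$, which may use the entire past, let

$$
\pi_\ell(T,d)=\sup\max\big\{\Pr(T-\mu\ge d\tau/\sqrt\ell),\ \Pr(T-\mu\le-d\tau/\sqrt\ell)\big\},
$$

with the supremum taken over the signals in (2). The lower bound below is the usual two-point argument, as in Donoho (1994). The new point is that a separating WRM attains it. We write $\Phi$ for the standard normal distribution function.

**Theorem 3** *Let $\lambda,z>0$ be such that $\lambda'=2\lambda/z\in[\lambda_1,\lambda_2]$. Put $K=K_{\lambda'}$ and $d=\lambda\int t^2|K|+z\|K\|_2$.*

*a) For every noise satisfying (N), the filter of Theorem 2c) with kernel $K$ has $\pi_\ell(\hat\mu,d)\to\Phi(-z)$.*

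*b) For independent Laplace noise, every sequence of estimators has $\liminf\pi_\ell(T,d)\ge\Phi(-z)$.*

**Proof of Theorem 3.** a) By Theorem 1, the standardized error is asymptotically normal, with standard deviation $\|K\|_2$ and maximal bias $\lambda\int t^2|K|$.

b) The rescaled kernels $K(t/x)/x$ satisfy both moment conditions, so their value of $J_{\lambda'}$ is smallest at $x=1$. Differentiating gives $\|K\|_2=2\lambda'\int t^2|K|$. Put $\theta=\lambda/a_2$. From (15) and $a_0=J_{\lambda'}(K)$ we obtain $\theta\|K\|_2=z$ and $\theta a_0=d$.

By (17), $|K(t)-a_0+a_1t|\le a_2t^2$ for all $t\ge0$. The two signals $\pm\tau\theta K(t_i)/\sqrt\ell$ therefore satisfy (2), with levels $\mu=\pm d\tau/\sqrt\ell$.

Laplace noise has Fisher information $4f(0)^2=\tau^{-2}$. By local asymptotic normality (Hájek and Šidák 1967, Chapter VI), the log-likelihood ratio of the two signals is asymptotically normal, with means $\pm2z^2$ and variance $4\theta^2\|K\|_2^2=4z^2$. The two error probabilities of any test between them thus add up to at least $2\Phi(-z)-o(1)$. Applying this to the test based on the sign of $T$ proves the claim. □

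### 5.2 Existing weighting schemes

The standard RM of width $2\ell+2$ has kernel $K_0$, so its risk is $\frac52+\frac{25}9\lambda^2$.

For online use, FEG recommend half-sided Epanechnikov weights, with $w=\tilde w\propto(1-(t/T)^2)^+$. Proposition 1b) requires $T=1/(2\sin(\pi/18))\approx2.88$. Then (6) and (8) give a risk of about $2.119+2.881\lambda^2$.

Table 1 evaluates these formulas. For nearly linear signals, Epanechnikov weights reduce the risk by about 15%, whereas reductions approaching 90% are possible. Within $[\lambda_1,\lambda_2]$, the risk of the standard RM is always at least about 1.5 times the optimum.

Table 1: Asymptotic risk $R_\lambda$ for three choices of the weights.

| $\lambda$ | $\to0$ | 0.05 | 0.2 | 0.5 | 1 | 2.5 |
|---|---|---|---|---|---|---|
| standard RM | 2.50 | 2.51 | 2.61 | 3.19 | 5.28 | 19.86 |
| Epanechnikov WRM | 2.12 | 2.13 | 2.23 | 2.84 | 5.00 | 20.13 |
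| optimal WRM | 0.25 | 0.85 | 1.47 | 2.12 | 2.80 | 4.04 |

## 6 Conclusions

We have reduced the choice of regular weights for online repeated median filters to a convex problem and solved it. The optimal filter removes the same patches and follows changes as quickly as the standard repeated median, which no weighted $L_1$-filter can do. For a wide range of curvature bounds it also has the equivalent kernel of the best linear estimator. To obtain it, one has to give up the convention that both sets of weights decrease with age.

The risk statements are first-order results as $\ell\to\infty$, for a given $\lambda$. The leading term in (12) exceeds the next one only by a logarithmic factor, in line with the slow convergence reported by Hössjer et al. (1994). Table 1 should therefore not be read as a forecast for short windows. Weights proportional to $(1+i)^{-1/2}$, which FEG also consider, are not regular and are not covered.

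Separation, like the exact fit criterion of FEG, refers to noise-free data and to one patch at a time. Under the optimal weights a patch can hold almost half of the total weight, and it can then cause considerable bias in noise. Safety margins and further outlier patterns can be added to the problem. For fixed $m$, a bound on the share of weight in any given set is a linear condition on $(w,c\tilde w)$, so the problem remains convex.

## References

Davies, P. L., Fried, R., and Gather, U. (2004), "Robust Signal Extraction for On-line Monitoring Data," *Journal of Statistical Planning and Inference*, 122, 65–78.

Donoho, D. L. (1994), "Statistical Estimation and Optimal Recovery," *Annals of Statistics*, 22, 238–270.

Fan, J., Hu, T.-C., and Truong, Y. K. (1994), "Robust Nonparametric Function Estimation," *Scandinavian Journal of Statistics*, 21, 433–446.

Fried, R., Einbeck, J., and Gather, U. (2007), "Weighted Repeated Median Smoothing and Filtering," *Journal of the American Statistical Association*, 102, 1300–1308. (Statements in the text refer to the preprint version.)

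Gather, U., Schettlinger, K., and Fried, R. (2006), "Online Signal Extraction by Robust Linear Regression," *Computational Statistics*, 21, 33–51.

Hájek, J., and Šidák, Z. (1967), *Theory of Rank Tests*, New York: Academic Press.

Herrndorf, N. (1984), "A Functional Central Limit Theorem for Weakly Dependent Sequences of Random Variables," *Annals of Probability*, 12, 141–153.

Hössjer, O., Rousseeuw, P. J., and Croux, C. (1994), "Asymptotics of the Repeated Median Slope Estimator," *Annals of Statistics*, 22, 1478–1501.

Hössjer, O., Rousseeuw, P. J., and Ruts, I. (1995), "The Repeated Median Intercept Estimator: Influence Function and Asymptotic Normality," *Journal of Multivariate Analysis*, 52, 45–72.

Huber, P. J. (1968), "Robust Confidence Limits," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 10, 269–278.

McMullen, P., and Shephard, G. C. (1968), "Diagrams for Centrally Symmetric Polytopes," *Mathematika*, 15, 123–138.

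Sacks, J., and Ylvisaker, D. (1978), "Linear Estimation for Approximately Linear Models," *Annals of Statistics*, 6, 1122–1137.

Siegel, A. F. (1982), "Robust Regression Using Repeated Medians," *Biometrika*, 69, 242–244.

Yang, R., Yin, L., Gabbouj, M., Astola, J., and Neuvo, Y. (1995), "Optimal Weighted Median Filtering under Structural Constraints," *IEEE Transactions on Signal Processing*, 43, 591–604.

Yu, B. (1994), "Rates of Convergence for Empirical Processes of Stationary Mixing Sequences," *Annals of Probability*, 22, 94–116.
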